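# Chi-Square Inference on Time Series Conditional Moment Restrictions Using Arbitrary Nonlinear Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liao and Wang derive a chi-square limit for quasi-likelihood ratio (QLR) statistics in time series conditional moment models fitted on nonlinear sieves. They require a sieve that is almost closed under small shifts along a Riesz representer, a linear instrument space, and optimization error $o_P(n^{-1})$. We remove all three requirements by computing the statistic from a few widely spaced values of a tilted criterion. This secant QLR statistic equals the usual one in linear problems. It has a chi-square limit for regular and irregular functionals, with no sample splitting and no convexity or shift invariance of either sieve. For affine residuals and regular functionals, the *sum* of the two sieve dimensions may approach $n^{1/2}$, whereas their *product* previously had to be $o(n^{1/3})$. The exponent $1/2$ is sharp for the statistic. We also give a fixed regression model that meets our conditions and in which the ordinary QLR test rejects a true null with probability tending to one. Applications include off-policy evaluation with deep ReLU networks and nonparametric mean and quantile instrumental variables.

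## 1 Introduction

We study the model
$$
\mathbb E[\rho(Y_{t+1},\alpha_0)\mid\mathcal F_t]=0. \tag{1.1}
$$
The residual $\rho$ is scalar and may be discontinuous. The parameter $\alpha_0$ may contain unknown functions of endogenous variables. The information set $\mathcal F_t$ contains the instruments $X_t$ and all past instruments and residuals. The target is a scalar $\phi(\alpha_0)$, called regular if it can be estimated at rate $n^{-1/2}$ and irregular otherwise.

Chen, Liao and Wang (2023), henceforth CLW, fit $\alpha_0$ by minimum distance on a nonlinear sieve such as a neural network. Their main results, Theorems 5.1 and 5.2, give a $\chi^2_1$ limit for the optimally weighted QLR statistic. (Numbers refer to the arXiv version.) These results carry four restrictions.

1. *A perturbation condition.* Their Assumptions 4.4 and 5.1, modeled on Condition C of Shen (1997), shift a sieve element by order $n^{-1/2}$ along a Riesz representer. The result must lie within $o(n^{-1/2})$ of the same sieve. Adding a function to a network generally takes additional neurons, and CLW do not verify the condition for networks.
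2. *Linear instruments.* One linear space must approximate the conditional mean of the residual at every element of the nonlinear sieve. This can bring back the curse of dimensionality.
3. *Almost exact optimization.* The optimization error and the local variation of the penalty must be $o_P(n^{-1})$.
4. *Small sieves.* Their Assumption 4.3 restricts the product of the sieve dimension $p$ and the number $k$ of instruments.

We prove a chi-square theorem that drops the first two restrictions and relaxes the other two. For affine residuals and regular functionals, optimization errors and penalties of order $o_P(n^{-1/2})$ can be allowed. The table compares the permitted sizes for regular functionals, under exponential mixing and bounded residuals, ignoring logarithms.

| Model | Required by CLW | Allowed here |
|---|---|---|
| Affine residual (Bellman equation, NPIV) | $kp=o(n^{1/3})$ | $k+p=o(n^{1/2})$ |
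| Smooth nonlinear regression | $kp=o(n^{1/3})$ | $k+p=O(n^{1/2-\epsilon})$ |
| Quantile regression | $kp=o(n^{1/5})$ | $k+p=o(n^{1/3})$ |
| Quantile IV | $kp=o(n^{1/5})$ | $k+p=o(n^{1/4})$ |

The middle column follows from their Assumption 4.3(ii), because their convergence rates are no faster than $(kp/n)^{1/2}$. In ill-posed models, both papers also restrict the strong-norm rate.

The idea is as follows. Over a nonconvex sieve, the profiled criterion is a parabola plus a rough error, whose size is the squared estimation rate. The ordinary QLR statistic examines the profile at distance $n^{-1/2}$ from its minimum. There the parabola has height $1/n$, and the rough error can dominate. We recover the same parabola from points that are far apart. Proposition 5.1 shows that the statistic has to be changed if the perturbation condition is dropped. When an exact form of that condition holds in an affine model, Theorem 5.3 gives the improved rates for the ordinary statistic too.

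The QLR theory for linear sieves is due to Chen and Pouzo (2015). Our variational criterion comes from Antos, Szepesvári and Munos (2008), Dikkala et al. (2020) and Bennett and Kallus (2023). Metzger (2022) studies asymptotic normality of such adversarial estimators. For independent data, Bennett et al. (2022) and Chernozhukov, Newey and Singh (2023) obtain Wald inference under $n^{-1/4}$-type rates. They use the orthogonal score that appears in our proofs, with a separately estimated representer and cross-fitting. Brown (2024) and Gu (2026) treat partially linear models, with dependent data and with black-box function classes respectively. Ballarin, Gonon and Grigoryeva (2026) treat networks with random inner weights.

Our construction also has precedents. Murphy and van der Vaart (1999) estimate information from second differences of a profile likelihood. Kallus and McInerney (2022) tilt a parametric likelihood by the target to estimate a variance. Laborieux et al. (2021) use symmetric tilts to reduce bias in gradient estimates. Williamson et al. (2023) exploit the first-order insensitivity of optimal values to estimation error. Our contribution is to show that tilted minimax values give both a correctly centered estimate and its scale, on arbitrary sieves and with dependent data.

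Section 2 defines the statistic, and Section 3 gives rates and the basic expansion. Sections 4 and 5 establish the normal and chi-square limits. Section 6 treats examples, and Section 7 states the limits of the results. Proofs are in the appendices.

## 2 The model

### 2.1 Learning spaces and criterion

Let $Z_t=(Y_{t+1},X_t)$ be strictly stationary. Write $P$ for expectation and $P_n$ for the sample average, with $L^2$ norms $\|\cdot\|$ and $\|\cdot\|_n$. Put
$$
\rho_\alpha=\rho(Y_{t+1},\alpha),\qquad m_\alpha=\mathbb E(\rho_\alpha\mid X_t),\qquad \phi(\alpha)=Pl_\alpha ,
$$
where $l_\alpha=l(Z_t,\alpha)$ is given. The functional is *known* if $l_\alpha$ is nonrandom, and *unknown* otherwise.

The law of the data and the functional may depend on $n$. The positive constants $c,C$ do not, but may change between occurrences. Suprema are assumed measurable.

Let $\mathcal A_n$ be any set of parameters and $\mathcal D_n$ any set of functions of $X_t$. Let $\widehat\Sigma$ estimate a weight function $\Sigma(X_t)$. The weight is *optimal* if $\Sigma=\mathbb E(\rho_{\alpha_0}^2\mid X_t)$. Define
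$$
Q_n(\alpha)=\sup_{f\in\mathcal D_n}P_n(2f\rho_\alpha-f^2\widehat\Sigma). \tag{2.1}
$$
For linear $\mathcal D_n$ and a constant weight, this is the criterion of CLW. For a general weight, dividing a linear space by $\widehat\Sigma$ gives their criterion with a weighted least squares first stage. The ordinary statistic for a known functional is
$$
\mathrm{QLR}_n(\phi_0)=n\Big\{\inf_{\alpha\in\mathcal A_n:\,\phi(\alpha)=\phi_0}Q_n(\alpha)-\inf_{\alpha\in\mathcal A_n}Q_n(\alpha)\Big\}.
$$

### 2.2 The secant QLR statistic

Define the tilted value
$$
G_n(s)=\inf_{\alpha\in\mathcal A_n}\{Q_n(\alpha)-2sP_nl_\alpha\}, \tag{2.2}
$$
and let $\widehat G(s)$ be its computed approximation. Fix an integer $K\ge1$. Let $\omega_1,\dots,\omega_K$ be the Richardson weights, determined by $\sum_j\omega_j=1$ and $\sum_j\omega_jj^{2i}=0$ for $1\le i<K$. For a step $s>0$, set
$$
\widehat\phi=\sum_{j=1}^K\omega_j\frac{\widehat G(-js)-\widehat G(js)}{4js},\qquad
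\widehat D(s)=\widehat G(0)-\frac{\widehat G(s)+\widehat G(-s)}2,\qquad \widehat V=\frac{\widehat D(s)}{s^2}.
$$
The *secant QLR statistic* is
$$
\mathcal S_n(\phi_0)=n(\widehat\phi-\phi_0)^2/\widehat V .
$$

Affine models need only $K=1$. Three optimal values then give the whole confidence interval. If in addition both sieves are linear and $\phi$ is known, then $G_n(s)=G_n(0)-2s\widehat\phi-s^2\widehat V$ under exact computation. In that case $\mathcal S_n=\mathrm{QLR}_n$ for every step.

## 3 Rates of convergence

### 3.1 The least favorable path

Our conditions involve a scale $\kappa_n>0$, a width $\tau_n\in(0,1]$, and a path $(\alpha_x,q_x)$ through the true $\alpha_0$. The path is indexed by $x\in I_n=[-4K\tau_n,4K\tau_n]$. Each $q_x$ is a function of $X_t$, and
$$
P(q_0^2\Sigma)=1,\qquad \|q_x\|+\tau_n\|q_x\|_\infty\le C .
$$
The path is used only in the analysis and need not lie in the sieves. Define
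$$
\psi_{x,\alpha}=l_\alpha/\kappa_n-q_x\rho_\alpha,\qquad \psi_x=\psi_{x,\alpha_x},\qquad e_x(\alpha)=\|m_\alpha-x\Sigma q_x\|.
$$

When $\rho_\alpha$ and $l_\alpha$ are affine in $\alpha$, the natural choice is $\alpha_x=\alpha_0+xu$ and $q_x=q$, where
$$
\phi(\alpha)-\phi(\alpha_0)=\kappa_nP(qm_\alpha)\ \text{ for all }\alpha,\qquad m_{\alpha_0+u}=\Sigma q. \tag{3.1}
$$
Thus $\kappa_nu$ is the Riesz representer and $\kappa_n$ is its weak norm. Under (3.1), $P\psi_{x,\alpha}=\phi(\alpha_0)/\kappa_n$ for all $x$ and $\alpha$. Irregular functionals correspond to $\kappa_n\to\infty$.

### 3.2 Expansion of the tilted value

We say that a class of functions has *complexity* $p$ if it splits into at most $e^p$ cells, on each of which the oscillation $\sup_{h,h'}|h-h'|$ has $L^2(P)$ norm at most $C/n$. A sup-norm cover by $e^p$ balls of radius $C/n$ suffices.

**Assumption 3.1 (dependence).** The $\beta$-mixing coefficients of $Z_t$ satisfy $n\beta(a_n)/a_n\to0$ for some integers $a_n\to\infty$.

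One may take $a_n\asymp\log n$ under exponential mixing, and $a_n\asymp n^{1/(1+r)}\log n$ if $\beta(j)\le Cj^{-r}$.

**Assumption 3.2 (complexity).**

(i) The classes $\mathcal D_n$, $\{\rho_\alpha:\alpha\in\mathcal A_n\}$ and $\{\tau_nl_\alpha/\kappa_n:\alpha\in\mathcal A_n\}$ have complexity $p_n\to\infty$. All $f\in\mathcal D_n$ satisfy $\|f\|_\infty\le C$.

(ii) On $\mathcal A_n$ and on the path, $|\rho_\alpha|+\tau_n|l_\alpha|/\kappa_n\le\bar\rho$. The envelope satisfies $\mathbb E(\bar\rho^2\mid X_t)\le C$ and $P(\bar\rho^21\{\bar\rho>B_n\})=o(B_n^2/n)$ for some $B_n\ge1$.

Put $d_n=(a_np_n/n)^{1/2}$.

**Assumption 3.3 (approximation).** There is $\delta_n\ge B_n^{1/2}d_n$ such that
$$
\sup_{x\in I_n}\inf_{\alpha\in\mathcal A_n}e_x(\alpha)\le C\delta_n,\qquad
\sup_{\alpha\in\mathcal A_n}\inf_{f\in\mathcal D_n}\|f-m_\alpha/\Sigma\|\le C\delta_n,
$$
and
$$
\delta_n^2=o(\tau_n/\sqrt n). \tag{3.2}
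$$

The first bound replaces the perturbation condition. It asks the sieve to approximate one deterministic curve at the ordinary estimation rate. For constant $\tau_n$, condition (3.2) reads $\delta_n=o(n^{-1/4})$.

**Assumption 3.4 (orthogonality).** For some $\eta_n\to0$, all $x\in I_n$ and all $\alpha\in\mathcal A_n$,
$$
|P(\psi_{x,\alpha}-\psi_x)|+d_n\|\psi_{x,\alpha}-\psi_x\|\le\eta_n\{n^{-1/2}+e_x(\alpha)^2/\tau_n\}.
$$

**Remark 3.1.** This population condition controls nonlinearity and ill-posedness. Given (3.1) and (3.2), it holds whenever $\|\psi_{x,\alpha}-\psi_x\|\le Ce_x(\alpha)/\tau_n$. Indeed, for every $e\ge0$,
$$
2d_ne/\tau_n\le(\sqrt n\,d_n^2/\tau_n)^{1/2}(n^{-1/2}+e^2/\tau_n).
$$

**Assumption 3.5 (weight and computation).**

(i) Both $\Sigma$ and $\widehat\Sigma$ take values in $[c,C]$. Either $\|\widehat\Sigma-\Sigma\|_n=O_P(\delta_n)$, or $\|\widehat\Sigma-\Sigma\|_\infty$ is both $o_P(1)$ and $O_P(\delta_n/\tau_n)$.

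(ii) $\sup_s|\widehat G(s)-G_n(s)|=o_P(\tau_n/\sqrt n)$.

Part (ii) also absorbs any penalty that is uniformly $o(\tau_n/\sqrt n)$. Let $\widehat\alpha_s$ attain the infimum in (2.2), and let $\widehat f_s$ attain the supremum in (2.1) at $\widehat\alpha_s$, both up to $o_P(\tau_n/\sqrt n)$.

**Theorem 3.1.** *Let Assumptions 3.1–3.5 hold.*

*(i) If $\widehat\alpha$ minimizes $Q_n$ over $\mathcal A_n$ up to $O_P(\delta_n^2)$, then $\|m_{\widehat\alpha}\|=O_P(\delta_n)$.*

*(ii) For every deterministic sequence $x\in I_n$, with $s=x/\kappa_n$,*
$$
\widehat G(s)=-2xP_n\psi_x-x^2P_n(q_x^2\widehat\Sigma)+o_P(\tau_n/\sqrt n), \tag{3.3}
$$
$$
e_x(\widehat\alpha_s)^2+\|\widehat f_s-xq_x\|^2=o_P(\tau_n/\sqrt n). \tag{3.4}
$$

## 4 Asymptotic distributions for functionals

**Assumption 4.1 (smoothness of the path).** Uniformly over $x\in I_n$:

(i) $\|q_x-q_0\|\to0$, $\|\psi_x-\psi_0\|\le C$ and $P(\psi_x-\psi_0)=o(\tau_n)$;

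(ii) $a_n\|\psi_x+\psi_{-x}-2\psi_0\|^2\to0$;

(iii) the real function $x\mapsto P\psi_x$ and the $L^1(P)$-valued function $x\mapsto xq_x^2$ are within $o(n^{-1/2})$ of polynomials of degree less than $2K$.

**Remark 4.1.** In the affine case (3.1) with a known functional, Assumption 4.1 holds with $K=1$. The map $x\mapsto\psi_x$ is affine with constant mean, and $\|\psi_x-\psi_0\|\le|x|+2\|q\bar\rho\|\le C$.

**Assumption 4.2 (long-run variance).** The autocovariances $\Gamma_n(j)$ of $\psi_0(Z_t)$ satisfy $\sum_j\sup_n|\Gamma_n(j)|<\infty$ and $\sigma_n^2:=\sum_{j\in\mathbb Z}\Gamma_n(j)\ge c$.

We call a step *admissible* in either of two cases:

* it is deterministic and $\tau_n/4\le s\kappa_n\le2\tau_n$;
* it is a data-dependent $s\in\{2^j:j\in\mathbb Z\}$ with $\widehat D(s)\le\tau_n^2<\widehat D(2s)$.

The second rule does not require the order of $\kappa_n$ to be known.

**Theorem 4.1.** *Let Assumptions 3.1–3.5 and 4.1 hold. A step of the second kind exists with probability tending to one. For any admissible step,*
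$$
\frac{\widehat\phi-\phi(\alpha_0)}{\kappa_n}=(P_n-P)\psi_0+o_P(n^{-1/2}),\qquad \frac{\widehat V}{\kappa_n^2}\to_P1 .
$$
*If Assumption 4.2 also holds, then $\sqrt n\{\widehat\phi-\phi(\alpha_0)\}/(\kappa_n\sigma_n)\to_d\mathcal N(0,1)$.*

## 5 Quasi-likelihood ratio inference for functionals

### 5.1 Known functionals

Write $\chi_1^2(\lambda^2)$ for the law of $(N+\lambda)^2$, where $N$ is standard normal.

**Theorem 5.1.** *Let $\phi$ be known, the weight optimal and the step admissible. Under Assumptions 3.1–3.5 and 4.1, if $\sqrt n\{\phi(\alpha_0)-\phi_0\}/\kappa_n\to\lambda\in\mathbb R$, then*
$$
\mathcal S_n(\phi_0)\to_d\chi^2_1(\lambda^2).
$$
*In particular, the limit under $H_0:\phi(\alpha_0)=\phi_0$ is $\chi_1^2$, whether or not $\kappa_n$ is bounded.*

A point evaluation can be handled by taking $\phi$ to be a local average. The case $\lambda=0$ covers the unsmoothed target whenever the smoothing bias is $o(\kappa_n/\sqrt n)$.

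### 5.2 Unknown functionals

For an expectation functional, the sampling error of $P_nl_{\alpha_0}$ also matters. The fits already computed give an estimate of the influence function:
$$
\widehat\psi=\tfrac12\big(l_{\widehat\alpha_s}-\widehat f_s\rho_{\widehat\alpha_s}/s\big)+\tfrac12\big(l_{\widehat\alpha_{-s}}+\widehat f_{-s}\rho_{\widehat\alpha_{-s}}/s\big).
$$
For a function $g$, let $\bar g_1,\dots,\bar g_N$ be its means over $N=\lfloor n/a_n\rfloor$ consecutive blocks of length $a_n$, and let $\bar g$ be their average. Define
$$
\mathcal V(g)=\frac{a_n}N\sum_{i=1}^N(\bar g_i-\bar g)^2,\qquad
\widetilde{\mathcal S}_n(\phi_0)=\frac{n(\widehat\phi-\phi_0)^2}{\mathcal V(\widehat\psi)} .
$$

**Theorem 5.2.** *Let Assumptions 3.1–3.5, 4.1 and 4.2 hold, and let the step be admissible. The functional may be known or unknown, and the weight need not be optimal. If $\sqrt n\{\phi(\alpha_0)-\phi_0\}/(\kappa_n\sigma_n)\to\lambda\in\mathbb R$, then $\widetilde{\mathcal S}_n(\phi_0)\to_d\chi_1^2(\lambda^2)$.*

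**Remark 5.1.** Section 4.3 of the arXiv version of CLW adds the long-run variances of the two parts of the influence function. These parts can be correlated across dates, because a residual affects later regressors.

For example, let $Y_{t+1}=Y_t/2+U_{t+1}$, with independent centered uniform errors of variance one, and let $\phi(h)=\mathbb Eh(Y_t)$. The influence function is $Y_t/2+U_{t+1}=Y_{t+1}$, which has long-run variance $4$. The two separate long-run variances sum to $2$. The estimator $\mathcal V(\widehat\psi)$ includes the cross terms.

### 5.3 The ordinary statistic

The next assumption contains an exact form of the perturbation condition. It is used only in Theorem 5.3.

**Assumption 5.1.**

(i) The residual and $\phi$ are affine. The path is $\alpha_x=\alpha_0+xu$, $q_x=q$, with $\phi(\alpha_x)=\phi(\alpha_0)+\kappa_nx$ and $e_{\tau_n}(\alpha_{\tau_n})\le C\delta_n$.

(ii) Some $\alpha\in\mathcal A_n$ has $\phi(\alpha)=\phi(\alpha_0)$ and $\|m_\alpha\|\le C\delta_n$.

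(iii) For each $M$ the following holds for large $n$. If $\alpha\in\mathcal A_n$ and $f\in\mathcal D_n$ satisfy $\|m_\alpha\|,\|f\|\le M\delta_n$, and $|x|\le M/\sqrt n$, then $\alpha+xu\in\mathcal A_n$ and $f+xq\in\mathcal D_n$.

**Theorem 5.3.** *Under the conditions of Theorem 5.1, Assumption 5.1 and $H_0$,*
$$
\mathrm{QLR}_n(\phi_0)=\mathcal S_n(\phi_0)+o_P(1)\to_d\chi_1^2 .
$$

Assumption 5.1 cannot be dropped from this theorem, and the exponent in (3.2) cannot be improved.

**Proposition 5.1.** *There are two models with fixed, bounded, i.i.d. data, a fixed regular linear functional and optimal weight $\Sigma=1$, for which the following hold with $K=s=1$ and $\phi_0=\phi(\alpha_0)$.*

*(i) The first satisfies all conditions of Theorem 5.1, so $\mathcal S_n(\phi_0)\to_d\chi_1^2$. Nevertheless, $\mathrm{QLR}_n(\phi_0)\ge cn^{1/4}/\log^6n$ with probability tending to one.*

*(ii) The second has $k$ instruments and satisfies the conditions of Theorem 5.1 if $k=o(\sqrt n/\log^2n)$. If instead $k/\sqrt n\to\lambda>0$, both statistics converge to $\chi_1^2(\lambda^2)$.*

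The sieve in (i) selects $k$ of the first $2k$ cosines, and the failure is a selection bias in the spirit of Leeb and Pötscher (2005). Part (ii) is the classical many-instrument bias (Bekker, 1994).

## 6 Examples

### 6.1 Reinforcement learning

Let $X_t=(S_t,A_t)\in[0,1]^D$ be the state and action in a stationary Markov decision process with bounded rewards $R_t$ and fixed discount factor $\gamma\in[0,1)$. The $Q$-function $h_0$ of a target policy $\pi$ solves (1.1) with
$$
\rho_h=h(X_t)-\gamma\int h(S_{t+1},a)\,\pi(da\mid S_{t+1})-R_t .
$$
Let $\Pi$ be the state-action transition operator under $\pi$, and let $\bar R=\mathbb E(R_t\mid X_t)$. Assume that $\Pi$ has a bounded transition density. Assume also that the density $f_X$ of $X_t$ and the optimal weight $\Sigma$ lie in $[c,C]$.

The target is $\phi(h)=\int h\nu$. Here $\nu$ is a known probability density with $\|\nu\|_\infty\le C/b_n$ and $\int\nu^2\ge c/b_n$, where $b_n\in(0,1]$. The case $b_n=1$ gives a regular policy value. The case $b_n\to0$ gives a value localized to a set of volume of order $b_n$. Define
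$$
w=f_X^{-1}\sum_{j\ge0}\gamma^j\nu\Pi^j,\qquad v=(I-\gamma\Pi)^{-1}(\Sigma w),\qquad v_1=v-\nu\Sigma/f_X,
$$
where $\nu\Pi^j$ is the density after $j$ transitions.

Let $\mathcal C$ be a fixed class of compositions $g_J\circ\dots\circ g_0$. Each coordinate of $g_i$ depends on at most $t_i$ variables and lies in a Hölder ball of order $\beta_i$. Put
$$
\vartheta=\min_i\ \frac{\beta_i}{t_i}\prod_{j>i}\min(\beta_j,1).
$$
Schmidt-Hieber (2020, Lemma 5 and the proof of Theorem 1) constructs a uniformly bounded class $\mathcal N_n$ of sparse deep ReLU networks with two properties. It approximates every member of $\mathcal C$ within $Cn^{-\vartheta/(2\vartheta+1)}$ in sup norm. Its sup-norm log covering number at radius $1/n$ is at most $Cn^{1/(2\vartheta+1)}\log^3n$.

**Assumption 6.1.**

(i) One of the following holds:

* $b_n=1$, $\mathcal A_n=\mathcal N_n$, and $h_0+sv\in\mathcal C$ for $|s|\le1$;
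* $\mathcal A_n=\{g_1+s\nu g_2:g_1,g_2\in\mathcal N_n,\ |s|\le b_n\}$, and $\mathcal C$ contains $\Sigma/f_X$ and $h_0+sv_1$ for $|s|\le b_n$.

(ii) The class $\mathcal C$ contains $1$, $\Sigma$, $1/\Sigma$, and $\bar R+\gamma\Pi h$ for every $h\in\mathcal A_n$.

The last requirement is the Bellman smoothness condition of Fan et al. (2020). Take
$$
\mathcal D_n=\{(h-g_1)g_2:h\in\mathcal A_n,\ g_1,g_2\in\mathcal N_n\}.
$$
To obtain $\widehat\Sigma$, first minimize (2.1) with weight one. Then fit the squared residuals by least squares over the members of $\mathcal N_n$ clipped to $[c,C]$.

**Proposition 6.1.** *Let Assumptions 3.1 and 6.1 hold, and suppose that*
$$
a_nn^{1/(2\vartheta+1)}\log^3n=o(\sqrt{nb_n}).
$$
*Compute the tilted values up to $o_P(\sqrt{b_n/n})$. Then Theorem 5.1 applies with $K=1$, $\kappa_n\asymp b_n^{-1/2}$ and $\tau_n=c_0b_n^{1/2}$, for a small constant $c_0$.*

For a regular value under exponential mixing, the condition is $\vartheta>1/2$, whatever the ambient dimension $D$. If $\beta(j)\le Cj^{-r}$, it becomes $(1+r)^{-1}+(2\vartheta+1)^{-1}<1/2$.

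### 6.2 The NPIV and NPQIV models

In nonparametric instrumental variables (NPIV), $\rho_h=h(W_t)-y_{t+1}$, and we put $Tg=\mathbb E\{g(W_t)\mid X_t\}$.

In the quantile model (NPQIV), $\rho_h=1\{y_{t+1}\le h(W_t)\}-\varpi$. Assume that the conditional density $f_y$ of $y_{t+1}$ given $(W_t,X_t)$ is uniformly bounded and Lipschitz. Put $Tg=\mathbb E\{f_y(h_0(W_t)\mid W_t,X_t)g(W_t)\mid X_t\}$.

In both models let $l_h$ be linear in $h$, take $q_x=q$, and write
$$
\|g\|_*=\|g(W_t)\|+\|l_g\|/\kappa_n,\qquad \zeta_n=1+\|q\|_\infty .
$$

**Assumption 6.2.**

(i) There is $u$ with $Tu=\Sigma q$, $Pl_u=\kappa_n$ and $\tau_n\|u\|_*\le C$. Moreover,
$$
\sup_{h\in\mathcal A_n}|Pl_{h-h_0}/\kappa_n-P\{qT(h-h_0)\}|=o(n^{-1/2}).
$$

(ii) For $x\in I_n$ and $h\in\mathcal A_n$, $\ \|h-h_0-xu\|_*\le r_n\{1+e_x(h)/\delta_n\}$.

Part (i) is a Riesz representation with negligible bias. Part (ii) bounds the sieve modulus of continuity along the path, so $r_n$ is the strong-norm rate. Write $\tau_n=L_n\sqrt n\,\delta_n^2$, so that (3.2) means $L_n\to\infty$.

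**Proposition 6.2.** *Under Assumptions 3.1–3.3 and 6.2, Assumptions 3.4 and 4.1 hold with $K=1$ in each of the following cases.*

*(i) NPIV, with $\alpha_x=h_0+xu$, if $\zeta_nr_nd_n\sqrt{nL_n}\to0$.*

*(ii) NPQIV, with $\alpha_x=h_0$, if $\zeta_n+\|u\|_*\le C$ and $t_n=\tau_n+r_n\sqrt{L_n}$ satisfies $\sqrt n\,t_n^2+nd_n^2t_n\to0$.*

For slowly growing $L_n$, the rate condition in (ii) follows from $\delta_n=o(n^{-3/8})$, $r_n=o(n^{-1/4})$ and $a_np_nr_n\to0$.

### 6.3 Nonlinear and quantile autoregression

Larger values of $K$ are useful for nonlinear residuals. Suppose that $m_h=\mu(X_t,h(X_t))$ and $l_h=\nu(X_t)h(X_t)$, with $\|\nu\|_\infty\le C$ and $\|\nu\|\ge c$. Let $h_0$ and all $h\in\mathcal A_n$ be bounded by $C_0$.

On $[-C_0-1,C_0+1]$, assume that $\mu(X_t,\cdot)$ has $2K+1$ uniformly bounded continuous derivatives and that $\mu'\ge c$. For functions with values in this interval, assume $\|\rho_h-\rho_{h'}\|\le C\|h-h'\|^\iota$. Here $\iota=1$ for Lipschitz residuals and $\iota=1/2$ for quantile residuals. Let the envelope in Assumption 3.2 apply to all such functions.

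**Proposition 6.3.** *Put $\kappa_n^2=P\{\Sigma\nu^2/\mu'(X_t,h_0)^2\}$, and define the path $\alpha_x=h_x$ near $h_0$ by*
$$
(\mu\mu')(X_t,h_x)=x\Sigma\nu/\kappa_n,\qquad q_x=\nu/\{\kappa_n\mu'(X_t,h_x)\}.
$$
*Under Assumptions 3.1–3.3, Assumptions 3.4 and 4.1 hold if*
$$
\sqrt n\,\tau_n^{2K}+a_n\tau_n^{2\iota}+nd_n^2(\tau_n/\sqrt n)^\iota\to0 .
$$

Consider exponential mixing. For $\iota=1$, the rate $\delta_n=O(n^{-1/4-\epsilon})$ suffices, with $\tau_n=n^{-\epsilon}$ and $K>1/(4\epsilon)$. For $\iota=1/2$, the rate $\delta_n=o(n^{-1/3})$ suffices, with $\tau_n=n^{-1/6}$ and $K=2$.

## 7 Conclusion

Chi-square inference in time series conditional moment models needs neither a perturbation condition nor a linear instrument space, once the QLR parabola is fitted at a wide enough scale.

Our conditions do not contain those of CLW in every respect. We use bounded instrument functions and an envelope with bounded conditional second moment, which restricts the growth of the unknown function. We do not analyze their estimated variance-reducing correction for expectation functionals, although any fixed correction can be included in $l_\alpha$. The sharpness result concerns these statistics and is not a minimax bound. Finally, our counterexample uses a nonlinear series sieve, so it does not settle whether the ordinary statistic is valid for a given network architecture.

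## Appendix A. Stochastic equicontinuity for β-mixing observations

We drop the subscript $n$ from deterministic sequences, and write "w.p.a.1" for "with probability approaching one". Since $\delta\ge d\ge n^{-1/2}$, condition (3.2) gives
$$
n^{-1/2}\le d\le\delta=o(\tau),\qquad Bd^2/\tau=o(n^{-1/2}). \tag{A.1}
$$

We use the blocking method (Yu, 1994) through the following coupling result (Berbee, 1979). Any $N$ blocks separated by gaps of length at least $a$ can be coupled with independent blocks having the same marginal laws. The two collections coincide except on an event of probability at most $N\beta(a)$.

**Lemma A.1.** *Let Assumption 3.1 hold. Let $\mathcal H$ have complexity $p\to\infty$ and an envelope $E$ with $n\Pr(E>B)\to0$, where $B\ge1$. Put $d^2=ap/n$. Then w.p.a.1, for all $h\in\mathcal H$,*
$$
|(P_n-P)h|\le C(d\|h\|+Bd^2),\qquad \|h\|_n\le2\|h\|+CBd .
$$
*If $E\le B$, then also $\|h\|\le2\|h\|_n+CBd$.*

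*Proof.* W.p.a.1, $E\le B$ at all sample points. By Cauchy–Schwarz, $|P(h1\{E>B\})|\le d\|h\|$ for large $n$. We may therefore replace $h$ by $h1\{E\le B\}$.

In cell $i$, choose a member $h_i$ and let $\Omega_i\le2B$ be the oscillation. Cut the sample into blocks of length $a$, the last possibly shorter. Couple the odd and the even blocks separately with independent blocks.

For $g\in\{h_i,\Omega_i\}$, each centered block sum is at most $4aB$ in absolute value, and the block variances sum to at most $na\|g\|^2$. Apply Bernstein's inequality with tail probability $2e^{-2p}$, and take a union bound over these at most $2e^p$ functions. W.p.a.1, all of them satisfy $|(P_n-P)g|\le C(d\|g\|+Bd^2)$.

For $h$ in cell $i$,
$$
|(P_n-P)h|\le|(P_n-P)h_i|+|(P_n-P)\Omega_i|+2P\Omega_i .
$$
Since $\|h_i\|\le\|h\|+C/n$, $\|\Omega_i\|\le C/n$ and $1/n\le d^2$, the first claim follows.

Applying it to the truncated class $\{h^2/B\}$ gives
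$$
|(P_n-P)h^2|\le C(Bd\|h\|+B^2d^2)\le\tfrac12\|h\|^2+CB^2d^2 ,
$$
which proves the norm comparisons. ∎

**Lemma A.2.** *Under Assumptions 3.1–3.3 and 4.2, $\sqrt n(P_n-P)\psi_0/\sigma\to_d\mathcal N(0,1)$ and $\mathcal V(\psi_0)-\sigma^2\to_P0$.*

*Proof.* By Assumption 4.2, the sum of $\psi_0(Z_t)$ over any $j$ dates has variance at most $Cj$. For consecutive dates, the variance is $j\{\sigma^2+o(1)\}$ as $j\to\infty$, uniformly in $n$.

*Step 1: truncation.* We have $|\psi_0|\le C\bar\rho/\tau$ with $C\ge1$. Put $M=CB/\tau$, $\bar\psi=\psi_01\{|\psi_0|\le M\}$ and $A=a\lceil p\rceil$. Assumption 3.2(ii) and (A.1) give
$$
\|\psi_0-\bar\psi\|^2=o(M^2/n),\qquad AM=o(\sqrt n).
$$
Hence $\bar\psi=\psi_0$ on the sample w.p.a.1, and $|P(\psi_0-\bar\psi)|=o(M/n)=o(n^{-1/2})$. Also $\sqrt A\,\|\psi_0-\bar\psi\|\to0$. So normalized sums of $\bar\psi$ over blocks of length $a$ or $A$ have variance $\sigma^2+o(1)$.

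*Step 2: normality.* Use blocks of length $A$ separated by gaps of length $a$. The $o(n)$ omitted dates contribute $o_P(1)$ to $\sqrt n(P_n-P)\psi_0$. After coupling, the centered block sums of $\bar\psi$ are independent and bounded by $2AM=o(\sqrt n)$. Their variances sum to $n\{\sigma^2+o(1)\}$, so Lindeberg's theorem applies.

*Step 3: variance.* Let $U_i$ be $a^{-1/2}$ times the centered sum of $\bar\psi$ over the $i$th block of length $a$. Then $\mathbb EU_i^2=\sigma^2+o(1)$ and $\mathbb EU_i^4\le CaM^2$. Couple the odd and even blocks separately and apply Chebyshev's inequality. The average of the $U_i^2$ is $\sigma^2+o(1)+O_P(aM/\sqrt n)$, and the average of the $U_i$ is $o_P(1)$. Their empirical variance equals $\mathcal V(\psi_0)$ w.p.a.1. ∎

## Appendix B. Proof of Theorem 3.1

Fix a deterministic sequence $x\in I_n$, and put $s=x/\kappa$.

*Step 1: an identity.* For $f\in\mathcal D_n$, write $g=f-xq_x$ and
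$$
J(\alpha,f)=P_n\{2g(\rho_\alpha-xq_x\widehat\Sigma)-g^2\widehat\Sigma\}.
$$
Expanding $f=g+xq_x$ gives
$$
P_n(2f\rho_\alpha-f^2\widehat\Sigma)-2sP_nl_\alpha
=J(\alpha,f)-x^2P_n(q_x^2\widehat\Sigma)-2xP_n\psi_{x,\alpha}. \tag{B.1}
$$
This identity does not require $g$ to belong to $\mathcal D_n$.

*Step 2: bounds on $J$.* Put $\Delta=m_\alpha-x\Sigma q_x$, so that $\|\Delta\|=e_x(\alpha)$. Define
$$
J_0(\alpha,f)=P(2g\Delta-g^2\Sigma)=P(\Delta^2/\Sigma)-P\{\Sigma(f-m_\alpha/\Sigma)^2\}.
$$
The functions $g$ and $xq_x$ are uniformly bounded, and $\mathbb E(\bar\rho^2\mid X_t)\le C$. Hence the functions $2g(\rho_\alpha-xq_x\Sigma)-g^2\Sigma$ form a class of complexity $2p$ with envelope $C(1+\bar\rho)$. Each has mean $J_0$ and norm at most $C\|g\|$. By Lemma A.1, w.p.a.1 their sample means differ from $J_0$ by at most $C(d\|g\|+Bd^2)$, and $\|g\|_n\le2\|g\|+Cd$.

Replacing $\Sigma$ by $\widehat\Sigma$ changes the sample mean by $P_n\{(2gxq_x+g^2)(\Sigma-\widehat\Sigma)\}$. In the first case of Assumption 3.5(i), this is bounded by $O_P(\delta)\|g\|_n$. In the second case it is bounded by $O_P(\delta)\|g\|_n+o_P(1)\|g\|_n^2$, because $\|xq_x\|_n=O_P(\tau)$.

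Thus for each fixed $\epsilon>0$ there is $T_n=O_P(1)$ such that, w.p.a.1,
$$
|J(\alpha,f)-J_0(\alpha,f)|\le\epsilon\|g\|^2+T_n\delta^2\qquad\text{for all }\alpha,f .
$$
The first expression for $J_0$ is at most $2\|g\|e_x(\alpha)-c\|g\|^2$. In the second expression, choose $f$ with $\|f-m_\alpha/\Sigma\|\le C\delta$. This choice has $\|g\|\le C\{e_x(\alpha)+\delta\}$. Taking $\epsilon$ small and enlarging $T_n$, we obtain, w.p.a.1 and for all $\alpha$ and $f$,
$$
J(\alpha,f)\le-c\|g\|^2+Ce_x(\alpha)^2+T_n\delta^2, \tag{B.2}
$$
$$
\sup_{f\in\mathcal D_n}J(\alpha,f)\ge ce_x(\alpha)^2-T_n\delta^2. \tag{B.3}
$$
At $x=0$ we have $\sup_fJ=Q_n$ and $e_0(\alpha)=\|m_\alpha\|$. Since $\inf_\alpha e_0(\alpha)\le C\delta$, part (i) follows. This part uses no property of the functional or of the path away from $\alpha_0$.

*Step 3: the tilt.* The class $\{\tau(\psi_{x,\alpha}-\psi_x):\alpha\in\mathcal A_n\}$ has complexity $2p$ and envelope $C\bar\rho$. Lemma A.1 and Assumption 3.4 give, w.p.a.1 and for all $\alpha$,
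$$
\tau|P_n(\psi_{x,\alpha}-\psi_x)|\le C\eta\{\tau/\sqrt n+e_x(\alpha)^2\}+C\delta^2. \tag{B.4}
$$
By (B.1),
$$
\begin{aligned}
H(\alpha)&:=Q_n(\alpha)-2sP_nl_\alpha+2xP_n\psi_x+x^2P_n(q_x^2\widehat\Sigma)\\
&=\sup_fJ(\alpha,f)-2xP_n(\psi_{x,\alpha}-\psi_x).
\end{aligned}
$$
Since $|x|\le4K\tau$ and $\eta\to0$, the bounds (B.2)–(B.4) imply
$$
ce_x(\alpha)^2-\varepsilon_n\le H(\alpha)\le Ce_x(\alpha)^2+\varepsilon_n,
$$
where $\varepsilon_n=o_P(\tau/\sqrt n)$ does not depend on $\alpha$.

Assumption 3.3 now gives $\inf_\alpha H(\alpha)=o_P(\tau/\sqrt n)$. Together with Assumption 3.5(ii), this is (3.3). The lower bound on $H$ gives $e_x(\widehat\alpha_s)^2=o_P(\tau/\sqrt n)$. Finally, (B.3) gives $J(\widehat\alpha_s,\widehat f_s)\ge-o_P(\tau/\sqrt n)$, and (B.2) then completes (3.4). ∎

## Appendix C. Proof of Theorem 4.1

*Step 1: curvature.* We first show that, for deterministic $x\in I_n$,
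$$
P_n(\psi_x-\psi_0)=o_P(\tau),\qquad P_n(q_x^2\widehat\Sigma)=1+o_P(1). \tag{C.1}
$$
Apply Lemma A.1 to the single functions $\tau(\psi_x-\psi_0)$ and $\tau^2q_x^2\Sigma$. W.p.a.1,
$$
|(P_n-P)(\psi_x-\psi_0)|\le C(d+Bd^2/\tau),\qquad |(P_n-P)(q_x^2\Sigma)|\le C(d/\tau+d^2/\tau^2).
$$
In the two cases of Assumption 3.5(i), $P_n(q_x^2|\widehat\Sigma-\Sigma|)$ is $O_P(\delta/\tau)$ and $o_P(1)$ respectively. So (C.1) follows from (A.1) and Assumption 4.1(i).

By (3.3) at $0$ and $\pm x$,
$$
\widehat D(x/\kappa)=xP_n(\psi_x-\psi_{-x})+\tfrac12x^2P_n\{(q_x^2+q_{-x}^2)\widehat\Sigma\}+o_P(\tau/\sqrt n)=x^2+o_P(\tau^2). \tag{C.2}
$$
Hence $\widehat V/\kappa^2\to_P1$ for a deterministic admissible step.

*Step 2: location.* Let $x=s\kappa\in[\tau/4,2\tau]$ be deterministic. For a function $F$ on $I_n$, define
$$
\mathcal RF=\sum_j\omega_j\{F(jx)+F(-jx)\}/2 .
$$
Then $\mathcal RF=F(0)$ for every polynomial of degree less than $2K$. By (3.3),
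$$
\widehat\phi/\kappa=P_n\mathcal R[y\mapsto\psi_y]+\tfrac12P_n\big\{\widehat\Sigma\,\mathcal R[y\mapsto yq_y^2]\big\}+o_P(n^{-1/2}).
$$
By Assumption 4.1(iii), $\mathcal R[yq_y^2]$ has $L^1(P)$ norm $o(n^{-1/2})$. Since $\widehat\Sigma\le C$, Markov's inequality makes the second term $o_P(n^{-1/2})$. The same assumption gives $P\mathcal R[\psi_y]=P\psi_0+o(n^{-1/2})$, and $P\psi_0=\phi(\alpha_0)/\kappa$.

It remains to show that $(P_n-P)h=o_P(n^{-1/2})$ for $h=\psi_{jx}+\psi_{-jx}-2\psi_0$. By Assumption 4.1(ii), choose $p'\to\infty$ with $p'\le p$ and $ap'\|h\|^2\to0$. Lemma A.1, applied to $\{\tau h\}$ with complexity $p'$, gives w.p.a.1
$$
|(P_n-P)h|\le C\{(ap'/n)^{1/2}\|h\|+Bd^2/\tau\}=o(n^{-1/2}).
$$

*Step 3: the data-dependent step.* As an infimum of affine functions, $G_n$ is concave. So $G_n(0)-\{G_n(s)+G_n(-s)\}/2$ is convex and even, and therefore nondecreasing for $s>0$. It differs from $\widehat D(s)$ by $o_P(\tau^2)$, uniformly in $s$.

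Let $s_0$ be the power of two with $s_0\kappa\in(\tau/4,\tau/2]$. Apply (C.2) at $s_0$ and $8s_0$. W.p.a.1, $\widehat D(s)<\tau^2$ for all $0<s\le s_0$, and $\widehat D(s)>\tau^2$ for all $s\ge8s_0$.

On this event a data-dependent admissible step exists, and every such step lies in $\{s_0,2s_0,4s_0\}$. Steps 1 and 2 apply to each of these three deterministic sequences. Normality follows from Lemma A.2. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

Here $\psi_0-P\psi_0=-q_0\rho_{\alpha_0}$. By (1.1) this is a martingale difference sequence, with variance $P(q_0^2\Sigma)=1$. So Assumption 4.2 holds with $\sigma=1$. Apply Theorem 4.1 and Slutsky's lemma. ∎

### D.2 Proof of Theorem 5.2

By Step 3 of Appendix C, it suffices to treat a deterministic step. Let $x=\pm s\kappa$, let $(\widehat\alpha,\widehat f)$ be the corresponding fits, and put $\widehat g=\widehat f-xq_x$. Then
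$$
l_{\widehat\alpha}/\kappa-\widehat f\rho_{\widehat\alpha}/x-\psi_x=(\psi_{x,\widehat\alpha}-\psi_x)-\widehat g\rho_{\widehat\alpha}/x .
$$
By (3.4) and Assumption 3.4, the first term has $L^2(P)$ norm $o_P\{(\sqrt n\,d)^{-1}\}$. The second has norm at most $C\|\widehat g\|/\tau=o_P\{(\tau\sqrt n)^{-1/2}\}$. This is also $o_P\{(\sqrt n\,d)^{-1}\}$, because $nd^2=o(\tau\sqrt n)$.

After multiplication by $\tau$, both terms lie in classes of complexity $2p$ with envelope $C\bar\rho$. By (A.1), $Bd/\tau=o\{(\sqrt n\,d)^{-1}\}$. Lemma A.1 therefore gives the same bounds in $\|\cdot\|_n$.

Now $\sqrt n\,d\ge\sqrt a$. Averaging over the two signs and using Assumption 4.1(ii), we obtain
$$
\|\widehat\psi/\kappa-\psi_0\|_n=o_P(a^{-1/2}).
$$
The map $\mathcal V^{1/2}$ is a seminorm, and $\mathcal V(g)\le2a\|g\|_n^2$. Lemma A.2 thus gives $\mathcal V(\widehat\psi)/(\kappa^2\sigma^2)\to_P1$. Apply Theorem 4.1. ∎

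### D.3 Proof of Theorem 5.3

Write
$$
L(\alpha,f)=P_n(2f\rho_\alpha-f^2\widehat\Sigma),\qquad \dot\rho=(\rho_{\alpha_\tau}-\rho_{\alpha_0})/\tau,\qquad z(\alpha)=\phi(\alpha)/\kappa-P_n\psi_0 .
$$
For fixed $M$, call $\alpha\in\mathcal A_n$, $f\in\mathcal D_n$ and $x$ *local* if they satisfy the bounds in Assumption 5.1(iii). The estimates below are uniform over local elements, for every $M$.

*Step 1: a local quadratic expansion.* Since the residual is affine,
$$
L(\alpha+xu,f+xq)-L(\alpha,f)=2xP_n\{f(\dot\rho-q\widehat\Sigma)\}+2xP_n(q\rho_\alpha)+x^2P_n(2q\dot\rho-q^2\widehat\Sigma).
$$
The function $\tau f(\dot\rho-q\Sigma)$ has mean $O(\delta^2)$, by Assumption 5.1(i), and norm $O(\delta)$. Lemma A.1 and the treatment of the weight in Appendix B give
$$
P_n\{f(\dot\rho-q\widehat\Sigma)\}=O_P(\delta^2/\tau)=o_P(n^{-1/2}).
$$
By (B.4) at zero, $P_n(q\rho_\alpha)=z(\alpha)+o_P(n^{-1/2})$. Since $\psi_\tau-\psi_0=\tau(1-q\dot\rho)$, equation (C.1) shows that the coefficient of $x^2$ tends to one. So the increment of $L$ is $2xz(\alpha)+x^2+o_P(n^{-1})$.

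By (B.2) and (B.3) at zero, any $f$ that maximizes $L(\alpha,\cdot)$ within $n^{-2}$ at a local $\alpha$ has norm $O_P(\delta)$. Assumption 5.1(iii) then gives
$$
Q_n(\alpha+xu)-Q_n(\alpha)\ge2xz(\alpha)+x^2-o_P(n^{-1}).
$$
The point $\alpha+xu$ is local for a larger $M$, and $z(\alpha+xu)=z(\alpha)+x$. Applying the inequality to $(\alpha+xu,-x)$ gives the reverse bound. Thus
$$
Q_n(\alpha+xu)-Q_n(\alpha)=\{z(\alpha)+x\}^2-z(\alpha)^2+o_P(n^{-1}). \tag{D.1}
$$

*Step 2: comparing the minima.* Let $\widehat\alpha$ and $\widehat\alpha^R$ attain the unrestricted and restricted infima within $n^{-2}$. By (B.2), (B.3) and Assumption 5.1(ii), both satisfy $\|m_\alpha\|=O_P(\delta)$. Also
$$
z_0:=z(\widehat\alpha^R)=-(P_n-P)\psi_0=O_P(n^{-1/2}).
$$
Taking $x=-z_0$ at $\widehat\alpha^R$ in (D.1) gives $\mathrm{QLR}_n\ge nz_0^2-o_P(1)$.

At $\widehat\alpha$, take $x=-\operatorname{sign}\{z(\widehat\alpha)\}\min\{|z(\widehat\alpha)|,n^{-1/2}\}$. Near-minimality and (D.1) force $z(\widehat\alpha)=o_P(n^{-1/2})$. The shift $x=z_0-z(\widehat\alpha)$ then reaches the restricted set, which gives $\mathrm{QLR}_n\le nz_0^2+o_P(1)$.

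Finally, $\mathcal S_n=nz_0^2+o_P(1)$ by Theorem 4.1. ∎

### D.4 Proof of Proposition 5.1

In both models, $X$ is uniform on $[0,1]$ and $U$ is an independent random sign. Take $\widehat\Sigma=\tau=1$, $\widehat G=G_n$ and $a=\lceil\log n\rceil$.

**(i)** Let $Y=h_0(X)+U$, $\rho_h=h(X)-Y$ and $\phi(h)=\int hv$. In the basis $\varphi_j(X)=\sqrt2\cos(\pi jX)$, $j\ge1$, give $h_0$ and $v$ the coefficients
$$
\theta_{2i}=i^{-3},\quad\theta_{2i-1}=2^{-i},\qquad v_{2i}=0,\quad v_{2i-1}=i^{-3}.
$$
Let $k=\lceil n^{1/8}\rceil$. Let $\mathcal D_n$ consist of the sums $\sum_{j\le2k}t_j\varphi_j$ with $|t|_1\le20$. Let $\mathcal A_n$ consist of those with $|t|_1\le10$ and at most $k$ nonzero coefficients.

*Step 1: the assumptions hold.* Condition (3.1) holds with $\kappa=\|v\|\in[1,2]$ and $u=q=v/\kappa$. Truncating $h_0+xu$ after $k$ terms gives an element of $\mathcal A_n$ with error $O(k^{-5/2})$. Truncating $m_h=h-h_0$ after $2k$ terms does the same in $\mathcal D_n$. So Assumptions 3.2 and 3.3 hold with $p=Ck\log n$ and $\delta=n^{-5/16}$. Remarks 3.1 and 4.1 give the remaining conditions.

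*Step 2: the criterion.* Let $z\in\mathbb R^{2k}$ be the least squares coefficient vector, and let $M_n$ be the sample Gram matrix. Second moment bounds give
$$
\epsilon_n:=\|M_n-I\|_{\rm op}=O_P(k/\sqrt n)=O_P(k^{-3}),\qquad |z-(\theta_j)_{j\le2k}|_2=O_P(\sqrt{k/n})=O_P(k^{-7/2}).
$$
W.p.a.1, $|z|_1\le3$. The supremum in (2.1) is then attained at $t-z$, so $Q_n(t)=(t-z)'M_n(t-z)$.

Let $\Lambda$ be the minimum of $|t-z|_2^2$ over vectors with at most $k$ nonzero entries. It is attained in $\mathcal A_n$. Keeping the first $k$ entries of $z$ shows that $\Lambda=O_P(k^{-5})$.

*Step 3: the cost of the restriction.* Choose $j^*=2i-1$ with $k^{-3}/4<2^{-i}\le k^{-3}/2$, so that $i\asymp\log k$. Let $t\in\mathcal A_n$ satisfy the null, and let $S$ be its support. The bounds below hold w.p.a.1, simultaneously for all such $t$.

If $j^*\in S$, then $S$ omits some even $j\le2k$, and $\theta_j\ge k^{-3}$. Exchanging $j^*$ for $j$ shows that
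$$
|t-z|_2^2\ge\Lambda+z_j^2-z_{j^*}^2\ge\Lambda+k^{-6}/2 .
$$
If $j^*\notin S$, the null and the nonnegativity of all $v_j\theta_j$ give
$$
\sum_{j\in S}v_j(t_j-\theta_j)=\sum_{j\notin S}v_j\theta_j\ge v_{j^*}\theta_{j^*}\ge c(k\log k)^{-3}.
$$
By Cauchy–Schwarz and the bound on $z-\theta$, we have $|t_S-z_S|_2\ge c(k\log k)^{-3}$.

In both cases $|t-z|_2^2\ge\Lambda+c(k\log k)^{-6}$. Therefore
$$
\mathrm{QLR}_n/n\ge(1-\epsilon_n)\{\Lambda+c(k\log k)^{-6}\}-(1+\epsilon_n)\Lambda .
$$
Since $\epsilon_n\Lambda=O_P(k^{-8})$, the claim follows.

**(ii)** Let $W=1+U$, $\rho_\theta=\theta W-U$, $\phi(\theta)=\theta$ and $\mathcal A_n=[-5,5]$. Then $m_\theta=\theta$ and $\theta_0=0$. Let $\mathcal D_n$ be the step functions on $k$ equal cells that are bounded by $20$.

Condition (3.1) holds with $u=q=\kappa=1$. Both approximation errors vanish, and we may take $p=Ck\log n$. By Remarks 3.1 and 4.1, the assumptions hold if $k=o(\sqrt n/\log^2n)$.

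Now let $k/\sqrt n\to\lambda$, and let $H$ be the sample projection onto the cell indicators. Then $Q_n(\theta)=A\theta^2-2b\theta+\|HU\|_n^2$, where
$$
A=1+2P_nU+\|HU\|_n^2,\qquad b=P_nU+\|HU\|_n^2 .
$$
All cells are occupied w.p.a.1. Given such a design, $n\|HU\|_n^2$ has mean $k$ and variance at most $2k$. Hence $A\to_P1$ and $\sqrt n\,b\to_d\mathcal N(\lambda,1)$. The tilted minimizers at $s=0,\pm1$ are interior w.p.a.1, so both statistics equal $nb^2/A$. ∎

## Appendix E. Verifying the conditions in Section 6

### E.1 Proof of Proposition 6.1

*The path.* We have $m_h=(I-\gamma\Pi)(h-h_0)$. For $j\ge1$, the bounded transition density gives $\|\Pi^jg\|_\infty\le C\int|g|$ and $\nu\Pi^j\le C$. It follows that $(I-\gamma\Pi)^{-1}$ is bounded on $L^2(P)$, that $c\nu\le w\le C(1+\nu)$, and that $v_1$ is bounded.

A telescoping sum gives $P(wm_h)=\phi(h)-\phi(h_0)$. Thus (3.1) holds with
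$$
\kappa^2=P(w^2\Sigma)\asymp1/b,\qquad q=w/\kappa,\qquad u=v/\kappa .
$$
For small $c_0$, we have $|x|/\kappa\le b$ on $I_n$. Moreover $\tau\|q\|_\infty\le C$, and the path is uniformly bounded.

*Complexity and approximation.* The classes in Assumption 3.2 are bounded, sup-norm Lipschitz images of a fixed number of copies of $\mathcal N_n$ and $[-1,1]$. So we may take $B=C$, $p=Cn^{1/(2\vartheta+1)}\log^3n$ and $\delta=Cd$. Note that
$$
m_h/\Sigma=\{h-(\bar R+\gamma\Pi h)\}/\Sigma .
$$
Assumption 6.1 therefore gives both approximation bounds in Assumption 3.3. The rate condition in the proposition is (3.2).

*Orthogonality.* The function $\psi_{x,h}-\psi_x$ is the centered version of $-q(\rho_h-\rho_{\alpha_x})$. By Jensen's inequality and the density bounds,
$$
\|\rho_h-\rho_{\alpha_x}\|\le C\|h-\alpha_x\|\le Ce_x(h).
$$
Since $\|q\|_\infty\le C/\tau$, Remarks 3.1 and 4.1 apply.

*The weight.* Theorem 3.1(i) with weight one shows that the first-step estimator satisfies $\|\widetilde h-h_0\|=O_P(\delta)$. Lemma A.1 then gives $\|\rho_{\widetilde h}^2-\rho_{h_0}^2\|_n=O_P(\delta)$. Let $g^*$ be a clipped network within $C\delta$ of $\Sigma$ in sup norm. The least squares inequality yields
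$$
\|\widehat\Sigma-g^*\|_n^2\le2P_n\big[(\widehat\Sigma-g^*)\{(\rho_{\widetilde h}^2-\rho_{h_0}^2)+(\rho_{h_0}^2-\Sigma)+(\Sigma-g^*)\}\big].
$$
Use Cauchy–Schwarz for the first and third terms. The second term has conditional mean zero, so Lemma A.1 applies to it. The right side is thus at most $O_P(\delta)(\|\widehat\Sigma-g^*\|_n+\delta)$, which proves Assumption 3.5(i). ∎

### E.2 Proof of Proposition 6.2

Put $y=\sqrt n\,e_x(h)^2/\tau$, so that $e_x(h)/\delta=\sqrt{Ly}$. Assumption 3.4 requires a bound of the form $o(n^{-1/2})(1+y)$.

(i) By Assumption 6.2(i), $P\psi_x=P\psi_0$, and $P(\psi_{x,h}-\psi_x)=o(n^{-1/2})$ uniformly. By Assumption 6.2(ii),
$$
d\|\psi_{x,h}-\psi_x\|\le d\zeta\|h-\alpha_x\|_*\le Cd\zeta r\sqrt L\,(1+y).
$$
This proves Assumption 3.4. The map $x\mapsto\psi_x$ is affine, and $\|\psi_x-\psi_0\|\le|x|\|u\|_*+2\|q\bar\rho\|\le C$. So Assumption 4.1 holds.

(ii) The path is constant, so Assumption 4.1 is immediate. With $g=h-h_0$, the density conditions give
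$$
P|m_h-Tg|\le C\|g\|_*^2,\qquad\|\rho_h-\rho_{h_0}\|^2\le C\|g\|_* .
$$
Also $\|g\|_*\le Ct_n(1+y)^{1/2}$. Hence the left side in Assumption 3.4 is at most
$$
o(n^{-1/2})+C\{t_n^2+d(t_n^{1/2}+t_n)\}(1+y)=o(n^{-1/2})(1+y).\qquad∎
$$

### E.3 Proof of Proposition 6.3

At $h_0$, the derivative of $\mu\mu'$ is $(\mu')^2\ge c$. Since $\tau\to0$, the inverse function theorem defines $h_x$ on $I_n$ for large $n$. Both $h_x$ and $q_x$ have $2K$ uniformly bounded derivatives in $x$.

By construction $m_{h_x}=x\Sigma q_x$, so $e_x(h)\ge c\|h-h_x\|$. Since $q_x\mu'(X_t,h_x)=\nu/\kappa$, Taylor's formula gives
$$
|P(\psi_{x,h}-\psi_x)|\le Ce_x(h)^2=o(1)\,e_x(h)^2/\tau .
$$
With $y$ as in Section E.2,
$$
d\|\psi_{x,h}-\psi_x\|\le Cd\,e_x(h)^\iota\le Cd(\tau/\sqrt n)^{\iota/2}(1+y)=o(n^{-1/2})(1+y).
$$
This proves Assumption 3.4.

Next, $\|q_x-q_0\|\le C\tau$ and $\|\psi_x-\psi_0\|\le C\tau^\iota$. The function $P\psi_x=P(\nu h_x/\kappa-x\Sigma q_x^2)$ has $2K$ bounded derivatives. Its derivative at zero is
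$$
P\{\Sigma\nu^2/(\kappa\mu'(X_t,h_0))^2\}-1=0 .
$$
These facts and $a\tau^{2\iota}\to0$ give Assumption 4.1(i) and (ii). Taylor expansions of $P\psi_x$ and $xq_x^2$ to degree $2K-1$ have error $O(\tau^{2K})=o(n^{-1/2})$, which gives (iii). ∎
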